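# Learning under classification noise has no universal sample exponent

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how the number of examples drawn by a polynomial-time, distribution-free PAC learner grows with the precision $1/\varepsilon$. Without noise, boosting reduces any polynomial growth to an almost linear one. With classification noise, almost quadratic growth suffices for every class learnable by statistical queries.

We show that no such bound holds for noise-tolerant learning in general. Assuming indistinguishability obfuscation and the decisional Diffie–Hellman assumption, we construct for every $k$ a class that is learnable in polynomial time, even agnostically. Yet at any constant positive noise rate, no polynomial-time algorithm learns it from $\mathrm{poly}(n)/\varepsilon^k$ examples.

The set CN = CCCN = CPCN of noise-tolerant classes thus contains an infinite hierarchy of convergence rates, and so does the set of agnostically learnable classes.

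**Keywords:** PAC learnability, classification noise, agnostic learning, computational sample complexity, list decoding.

## 1 Introduction

Ralaivola, Denis & Magnan (2006) proved that the same concept classes are efficiently learnable under uniform (CN), class-conditional (CCCN) and constant-partition (CPCN) classification noise. Equalities of this kind ignore the degrees of the polynomials involved. The authors closed by asking for learners whose cost grows as $1/\varepsilon^k$ with $k<2$.

There are good reasons to expect that some universal $k$ exists. Up to logarithms and polynomial factors in the size $n$ of the problem, the following bounds hold.

- Without noise, every efficiently learnable class is efficiently learnable from $1/\varepsilon$ examples (Schapire, 1990; Freund, 1995).
- With noise and unlimited time, $1/\varepsilon$ examples still suffice (Laird, 1988).
- With noise and polynomial time, $1/\varepsilon^2$ examples suffice for every class efficiently learnable by statistical queries (Aslam & Decatur, 1998).

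Our main contribution is a proof, under cryptographic assumptions, that **no universal exponent exists**. For every $k$, some class in CN has no polynomial-time learner using $\mathrm{poly}(n)/\varepsilon^k$ noisy examples. Its worst-case error can be driven down almost as $1/m$ from $m$ clean examples. Once one percent of the labels are flipped, no efficient learner guarantees even the rate $m^{-1/k}$.

The closest distribution-free lower bound is that of Diakonikolas *et al.* (2023). For margin halfspaces, they show that a quadratic dependence on $1/\varepsilon$ is needed by efficient statistical query algorithms and low-degree tests. Decatur, Goldreich & Ron (1999) obtain arbitrary polynomial gaps, with and without noise, but for a *fixed* distribution, where boosting is unavailable. The distribution-free gaps of Servedio (2000) and Blanc *et al.* (2025) concern the dependence on $n$. We know of no earlier superquadratic lower bound on the exponent of $1/\varepsilon$ for a class in CN.

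The difficulty is that one concept must be easy at every precision and under every distribution, although its description and its examples are far shorter than $1/\varepsilon$. We use two tools. The first lets any large enough set of short examples deliver a long program. The second is a list decoder that recovers a hidden sparse set from any large sample in which that set is strongly over-represented, at a cost governed by the sample and not by the domain.

Section 2 gives the definitions and assumptions. Section 3 constructs the classes and their learner, and Section 4 proves the lower bound. Section 5 discusses its scope.

## 2 Preliminaries

### 2.1 Noise Models and Sample Exponents

A concept class is indexed by a size parameter $n$. Instances and concept descriptions have length polynomial in $n$, and concepts can be evaluated in polynomial time. For every target $c$ and every distribution $D$, a learner must output with probability $1-\delta$ a circuit $h$ with $\mathrm{err}_D(h):=\Pr_{x\sim D}(h(x)\ne c(x))\le\varepsilon$.

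Under CN noise, each label is flipped independently with probability $\eta$ (Angluin & Laird, 1988). Under CCCN noise, the probability is $\eta^+$ on positive examples and $\eta^-$ on negative ones. Under CPCN noise, it is constant on each part of a partition of the labelled space (Decatur, 1997). All rates are at most a given $\eta_0<1/2$. An efficient learner runs in time polynomial in $n$, $1/\varepsilon$, $1/\delta$ and $1/(1-2\eta_0)$.

In the agnostic model AG, the distribution of labelled examples is arbitrary. The misclassification probability of $h$ must exceed that of the best concept by at most $\varepsilon$.

**Definition 1 (Sample exponent)**
*Let $\mathsf N$ be one of CN, CCCN, CPCN, AG, identified with the set of classes efficiently learnable in that model. A class of $\mathsf N$ belongs to $\mathsf N_k$ if, for any fixed noise rates, some polynomial-time learner achieves $\delta=1/2$ with at most $n^\alpha\varepsilon^{-k}$ examples. The constant $\alpha$ may depend on the class and on the rates.*

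**Remark 1**
Under each of the three noise processes, the excess misclassification probability of $h$ is at least $(1-2\eta_0)\,\mathrm{err}_D(h)$. Hence $\mathrm{AG}_k\subseteq\mathrm{CPCN}_k\subseteq\mathrm{CCCN}_k\subseteq\mathrm{CN}_k$.

### 2.2 Cryptographic Tools

The security parameter is $n$. We write $\approx$ for indistinguishability by polynomial-size circuits. Only polynomial security is needed.

**Assumption 1**

1. *There is an indistinguishability obfuscator $\mathcal O$. It efficiently maps a circuit to an equivalent one, and $\mathcal O(C)\approx\mathcal O(C')$ for equivalent circuits of the same polynomial size.*
2. *The decisional Diffie–Hellman (DDH) assumption holds in efficiently generated groups $\langle g\rangle$ of $n$-bit prime order $p$, whose elements have unique encodings.*

Jain, Lin & Sahai (2021) construct obfuscators from well-studied assumptions. Assumption 1 makes discrete logarithms hard, and it provides the following objects.

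**(a)** Pseudorandom generators, perfectly binding commitments, and *puncturable pseudorandom functions* $F_K$ with $n$-bit keys and inputs and any polynomial output length. The key punctured at $t$ computes $F_K$ everywhere except at $t$. Given that key, $F_K(t)$ is indistinguishable from a uniform string (see Sahai & Waters, 2014).

**(b)** *Non-interactive zero-knowledge proofs* for NP. With overwhelming probability over the reference string, no false statement has an accepted proof. The reference string and the proofs of polynomially many true statements can be simulated without the witnesses (Bitansky & Paneth, 2015; Feige, Lapidot & Shamir, 1999).

**(c)** *Somewhere statistically binding hashing.* A list of $T<2^n$ group elements has a digest, and each position has an opening computable from the list and the hash key. Keys, digests, openings and verification time are bounded by $\mathrm{poly}(n)$. A key can be generated to bind at position $t$: with overwhelming probability, no digest then opens to two values at $t$. Keys binding at different positions are indistinguishable (Hubáček & Wichs, 2015; Okamoto *et al.*, 2015).

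**(d)** *Succinct randomized encodings.* Let $Z$ be an input-free Turing machine that outputs one bit within a given time bound $T$. Then $\mathrm{Enc}(Z)$ is computable in time $\mathrm{poly}(n,|Z|,\log T)$, and the bit is recovered from it in time $\mathrm{poly}(n,|Z|,T)$. For a common polynomial bound $T$, machines of equal length with equal outputs have indistinguishable encodings (Koppula, Lewko & Waters, 2015).

**(e)** *The function of Naor & Reingold (2004).* For uniform $\kappa\in\mathbb Z_p^{\ell+1}$, the map $(j_1,\dots,j_\ell)\mapsto g^{\kappa_0\prod_t\kappa_t^{j_t}}$ on $\{0,1\}^\ell$ is pseudorandom.

## 3 $\mathcal C_k\in\mathrm{CN}$

We fix an integer $k\ge1$ and work under Assumption 1. This section defines the class $\mathcal C_k$ and proves the upper bound.

**Theorem 1**
*There is a constant $c_0$, independent of $k$, such that $\mathcal C_k$ is agnostically learnable in time $(n/(\varepsilon\delta))^{c_0k}$.*

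### 3.1 Sketch of the Proof

A concept is a sparse pseudorandom subset $B$ of an index set $[M]$. For each scale $d$ there is a *gate*: a program that answers membership queries for $B$ when it is shown a large set in which $B$ has density at least $n^{-d}$. If the positive mass is concentrated on few indices, the learner tabulates them. Otherwise its unlabelled sample opens a gate.

The gate at scale $d$ has size $n^{\Theta(kd)}$, so the gates do not all fit in an example. Lemma 1 spreads each gate over many examples. It combines the closed-form evaluation of pseudorandom polynomials (Benabbas, Gennaro & Vahlis, 2011) with the compression of long outputs against a shared random string (Hubáček & Wichs, 2015; Badrinarayanan *et al.*, 2019). Placing public parameters and validity proofs inside examples follows Bun & Zhandry (2016).

### 3.2 Formal Proof

**Lemma 1**
*Let $T<2^{n-1}$ be a power of two. Let $Z$ be a deterministic input-free machine of length at most $n^2$ that halts within $T$ steps, and let $w\in\{0,1\}^T$ be its padded output. From $Z$ and $T$ one can generate a public key $pk$ and tokens $\theta_i$, for indices $1\le i<2^{n-1}$, with the following properties.*

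1. *The lengths of $pk$ and $\theta_i$, and the running time of a deterministic test $\mathsf{Verify}(pk,i,\theta)$, are bounded by a polynomial in $n$ that does not depend on $T$. Generation and a deterministic procedure $\mathsf{Recover}$ take time $\mathrm{poly}(n,T)$.*
2. *Call $pk$* sound for $w$ *if $\mathsf{Recover}$ outputs $w$ from $pk$ and any $T$ accepted tokens with distinct indices. If $T$ and $M$ are polynomial in $n$, then with probability $1-o(1)$ the key is sound for $w$ and $\theta_1,\dots,\theta_M$ are accepted.*
3. *There is a polynomial-time simulator such that, for such $T$ and $M$ and for every $Z$,*
$$(pk,\theta_1,\dots,\theta_M)\approx\mathsf{Sim}(1^n,1^M,w).$$

**Proof.** Write $T=2^\ell$ and draw $\kappa$ as in (e). For $j=\sum_{t=1}^\ell j_t2^{t-1}$, let $G_j:=g^{\kappa_0\prod_t\kappa_t^{j_t}}$. Define
$$s_i:=\prod_{j=0}^{T-1}G_j^{\,i^j}=g^{\kappa_0\prod_{t=1}^{\ell}\left(1+\kappa_t\,i^{2^{t-1}}\right)}.\tag{1}$$
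The right-hand side is computable from $\kappa$ in time $\mathrm{poly}(n)$. Commit to $\kappa$. The token $\theta_i$ consists of $s_i$ and a proof, as in (b), that $s_i$ is the value prescribed by the committed key. The test $\mathsf{Verify}$ checks this proof.

Hash $(G_0,\dots,G_{T-1})$ as in (c), and draw a key $K$. Let $Z_j$ be the machine that runs $Z$ and prints $w_j$. Consider the circuit

> $Q(j,z,o)$: if $o$ opens position $j$ of the digest to $z$, output $\mathrm{Enc}(Z_j)$ computed with coins $F_K(j)$; otherwise output $\bot$.

All encoded machines are given a common length and a common time bound $\mathrm{poly}(n,T)$. The circuit $Q$ and its variants below are padded to a common size $\mathrm{poly}(n)$. The public key contains $T$, the group, the commitment, the reference string, the hash key and $\mathcal O(Q)$.

Except with negligible probability, every accepted token contains the correct $s_i$. Given $T$ of them, $\mathsf{Recover}$ inverts a Vandermonde matrix over $\mathbb Z_p$ and applies it in the exponent to obtain all the $G_j$. It then computes the openings, runs $\mathcal O(Q)$ and decodes each $w_j$. This proves the first two properties.

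For the third, we make a sequence of indistinguishable changes. First simulate the proofs, and then replace the commitment by a commitment to zero. The key $\kappa$ is now used only through the $G_j$, because the $s_i$ can be computed by the product in (1). By (e), we may make the $G_j$ independent and uniform.

Let $\chi(z)=1$ if the encoding of $z$ precedes that of $z^{-1}$, and $\chi(z)=0$ otherwise. This bit is balanced on the non-identity elements. Draw a fresh key $K'$ for a one-bit pseudorandom function. Sample $G_j$ uniformly among the non-identity elements satisfying
$$\chi(G_j)=w_j\oplus F_{K'}(j).$$
This change is undetectable, since $K'$ is used nowhere else.

Let $Q_t$ behave like $Q$, except that for $j<t$ it encodes the machine printing the constant $\chi(z)\oplus F_{K'}(j)$. Then $Q_0$ is equivalent to $Q$. To pass from $Q_t$ to $Q_{t+1}$, first switch to a hash key binding at $t$. Only $z=G_t$ can now be opened at position $t$. On such openings, $Q_t$ outputs an encoding of $Z_t$ and $Q_{t+1}$ outputs an encoding of the machine printing $w_t$, both with coins $F_K(t)$.

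Each of the two circuits is therefore equivalent to one that has $K$ punctured at $t$ and this single encoding hard-wired. By (a), the coins of that encoding may be made uniform. By (d), the two encodings are then indistinguishable.

After $T$ such steps we reach $Q_T$, which does not need $Z$. The last experiment uses only $w$, and it defines $\mathsf{Sim}$. □

Let $n\ge32$ be a power of two and $J\ge2$ an integer. For $d\ge1$, set
$$R:=n^{54k+1},\qquad M:=n^{5kJ},\qquad \rho:=n^{-(J+1)},$$
$$m_d:=R^{4d},\qquad \tau_d:=m_d/n^d,\qquad T_d:=m_d^{c_2}.$$
The positive integer $c_2$ depends only on the cryptographic tools and is fixed in Section 4.2. We only consider pairs $(n,J)$ with $T_J<2^{n-1}$. Note that $\tau_d\ge R^{3d}$.

For a key $K$, let $B_K$ be the set of $i\in[M]$ such that $F_K(i)$ begins with $\log_2(1/\rho)$ zeros. For $B\subseteq[M]$, the *gate at scale $d$* takes a list $S$ of $m_d$ indices, viewed as a set, and an index $i$. It returns
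$$\Gamma_d^B(S,i):=\begin{cases}\mathbf 1(i\in B)&\text{if }|S\cap B|\ge\tau_d,\\ \bot&\text{otherwise.}\end{cases}$$

**Definition 2 (The class $\mathcal C_k$)**
*A* header *is a tuple $\pi=(J,pk_1,\dots,pk_{J-1})$, where $pk_d$ is a public key with parameter $T_d$. An instance $x=(\pi,i,\theta^1,\dots,\theta^{J-1})$ is* valid *if $i\in[M]$ and $\mathsf{Verify}(pk_d,i,\theta^d)$ accepts for every $d<J$.*

*The concept $c_{\pi,K}$ contains the valid instances with header $\pi$ and index in $B_K$. It belongs to $\mathcal C_k$ if every $pk_d$ is sound for the description of some circuit computing $\Gamma_d^{B_K}$.*

Since $J\le n$, instances can be padded to a length polynomial in $n$ and independent of $J$. Concepts have polynomial descriptions and are evaluated in polynomial time. Validity can be tested without knowing the concept.

**Algorithm 1** (TabulateOrOpen)

1. Let $d\ge1$ be the least integer with $n^d\ge2/(\varepsilon\delta)$. Draw $N:=\lceil2T_d/\varepsilon\rceil$ examples. Let $\mathcal F$ contain the zero function.
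2. For each header $\pi$ in the sample, let $E$ be the set of indices of the valid examples with that header. Add the following functions to $\mathcal F$, each being zero outside the valid instances with header $\pi$.
   - Add $\mathbf 1(i\in E')$ for every $E'\subseteq E$. These *tables* are represented implicitly.
   - If $d<J$ and $|E|\ge T_d$, recover a circuit $\Gamma$ from $pk_d$ and the tokens. Let $S$ list the indices of the valid examples with header $\pi$ among the first $m_d$ draws, completed arbitrarily to length $m_d$. Add $\mathbf 1(\Gamma(S,i)=1)$.
3. Return a member of $\mathcal F$ with least empirical error on a fresh sample of size $O((N+\log(1/\delta))/\varepsilon^2)$.

Calls to $\mathsf{Recover}$ are stopped at their time bound, and malformed outputs are discarded.

**Proof of Theorem 1.** We have $n^d\le2n/(\varepsilon\delta)$, so $N\le(n/(\varepsilon\delta))^{O(k)}$. The best table for each header is found by a majority vote at each index. This gives the running time. Since $\log|\mathcal F|=O(N)$, Hoeffding's inequality shows that step 3 comes within $\varepsilon$ of the best member of $\mathcal F$ with probability $1-\delta/2$.

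Let $c=c_{\pi,K}$ be a best concept. Call a draw *new* if it is positive for $c$ and no earlier positive draw had the same index. Let $\mu_t$ be the probability that the next draw is new, given the first $t$ draws. The sequence $(\mu_t)$ is non-increasing.

If $\mu_N\le\varepsilon$, the table of the positive indices seen so far differs from $c$ with probability at most $\varepsilon$.

As long as $\mu_t>\varepsilon$, the next draw is new with conditional probability greater than $\varepsilon$. Coupling with a binomial variable and applying the Chernoff bound gives, for $t\le N$,
$$\Pr\big(\mu_N>\varepsilon\text{ and fewer than }\varepsilon t/2\text{ of the first }t\text{ draws are new}\big)\le e^{-\varepsilon t/8}.$$
We apply this with $t=m_d$ and with $t=N$. Since $\varepsilon m_d/2\ge\tau_d\ge16/\delta$, the two bounds add up to at most $\delta/2$.

Outside these two events, $\mu_N>\varepsilon$ implies that the first $m_d$ draws contain $\tau_d$ distinct indices of $B_K$, and that $|E|\ge T_d$. In particular $R^{3d}\le\tau_d\le M<R^{3J}$, so $d<J$. By soundness, the recovered circuit computes $\Gamma_d^{B_K}$, and $S$ opens it. Thus $c\in\mathcal F$.

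In both cases the excess error is at most $2\varepsilon$. Rescaling $\varepsilon$ finishes the proof. □

## 4 $\mathrm{CN}_k\ne\mathrm{CN}$

**Theorem 2**
*Fix $\alpha\ge0$, $\eta^+\in[0,1/2)$ and $\eta^-\in(0,1/2)$. Under Assumption 1, no polynomial-time algorithm learns $\mathcal C_k$ at these noise rates, with $\delta=1/2$, from $n^\alpha\varepsilon^{-k}$ examples.*

### 4.1 Sketch of the Proof

We take the uniform distribution on the indices and $\varepsilon=\rho/4$. By Lemma 1, the learner sees nothing beyond the obfuscated gates and the noisy labels. We must show that the gates are useless to it, although sets that open them exist.

To do so, we generate $B$ and the labels in the opposite order. The noisy labels are drawn first. Then $B$ is drawn from its posterior law, inside a sparse set $W_u$ that encodes a secret $u$. Every set that opens a gate determines $u$ by list decoding (Lemmas 2 and 3). The gates can therefore be implemented from $g^u$ alone. An accurate hypothesis also determines $u$, so a successful learner computes discrete logarithms.

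Replacing an obfuscated proximity test by a list decoder and a one-way image is an idea of Ishai *et al.* (2023), who use it for a single transmitted word. Here the adversary chooses which positions to submit, it holds more labels than the small gates have bits, and one secret must serve all scales.

### 4.2 Formal Proof

Let $P:=n^{27k}$, $\sigma:=n^{-6k}$ and $V:=\mathbb F_P\times\mathbb F_P\times\mathbb F_n$, so that $|V|=R$. For $u\in\{0,1\}^n$, let $f_u\in\mathbb F_P[X]$ be the polynomial of degree less than $n$ with coefficients $u$. With $\mathrm{Tr}:\mathbb F_P\to\mathbb F_n$ the trace, define
$$r_u:=\{(z,\lambda,\mathrm{Tr}(\lambda f_u(z))):z,\lambda\in\mathbb F_P\}.$$
This set has density exactly $1/n$ in $V$.

We use the theorem of Guruswami & Sudan (1999): given $N$ points of $\mathbb F_P^2$, the polynomials of degree less than $n$ that pass through more than $\sqrt{nN}$ of them can be listed in deterministic time $\mathrm{poly}(N,P)$. The next lemma is the usual way of decoding a concatenated code with this theorem.

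**Lemma 2**
*Given $A\subseteq V$, one can compute in deterministic time $\mathrm{poly}(R)$ a list containing every $u$ such that $|A\cap r_u|>(|A|+\sigma R)/n$.*

**Proof.** For $v\in\mathbb F_P$, define $\varphi_v(\lambda,\beta):=\mathbf 1(\mathrm{Tr}(\lambda v)=\beta)-1/n$ on $\mathbb F_P\times\mathbb F_n$. Then
$$\langle\varphi_v,\varphi_{v'}\rangle=|\{\lambda:\mathrm{Tr}(\lambda(v-v'))=0\}|-P/n.$$
These vectors are therefore orthogonal, with squared norms at most $P$.

Let $A_z$ be the slice of $A$ with first coordinate $z$, and let $e(z,v):=\langle\mathbf 1_{A_z},\varphi_v\rangle\le P$. Bessel's inequality gives $\sum_ve(z,v)^2\le P|A_z|\le nP^2$. Hence at most $4nP/\sigma^2$ pairs $(z,v)$ satisfy $e(z,v)\ge\sigma P/2$.

For $u$ as in the statement,
$$\sum_ze(z,f_u(z))=|A\cap r_u|-|A|/n>\sigma P^2.$$
So $f_u$ passes through more than $\sigma P/2$ of these pairs. Since $P>16n^2\sigma^{-4}$, we have $\sigma P/2>\sqrt{n\cdot4nP/\sigma^2}$, and the Guruswami–Sudan algorithm finds $f_u$. □

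Let $a=(a_1,\dots,a_J):[M]\to V^J$, and put
$$W_u:=\{i\in[M]:a_j(i)\in r_u\text{ for all }j\}.$$
Call $a$ *spread* if every box $A_1\times\dots\times A_J$ with all $|A_j|\le\sigma R$ contains $a(i)$ for fewer than $R$ indices $i$. If the $a(i)$ are uniform and $R$-wise independent, a union bound over boxes and over sets of $R$ indices gives
$$\Pr(a\text{ is not spread})\le2^{JR}(M\sigma^J)^R=(2n^{-k})^{JR}.\tag{2}$$

For $S\subseteq[M]$ and $I\subseteq[J]$, the *$I$-classes* of $S$ group together the indices whose images under $a$ agree on the coordinates in $I$.

**Algorithm 2** (Decode, on input $S$ and the values of $a$ on $S$)

For every $I\subseteq[J]$, every $I$-class $S'$ of $S$ and every $j\in[J]$:

1. Sort $V$ as $v_1,\dots,v_R$ by decreasing frequency among $(a_j(i))_{i\in S'}$, breaking ties in a fixed order.
2. For every $t\le R$, apply Lemma 2 to $\{v_1,\dots,v_t\}$.

Return the union of all the lists.

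The running time is $2^J\mathrm{poly}(J,R,|S|)$.

**Lemma 3**
*Let $a$ be spread and $1\le L\le J$. If $u\notin\mathsf{Decode}(S)$, then*
$$|S\cap W_u|\le2^J\left((2/n)^L|S|+R^L\right).$$

**Proof.** Fix a class $S'$ and a coordinate $j$. Let $\nu_1\ge\dots\ge\nu_R$ be the numbers of occurrences of $v_1,\dots,v_R$, and let $\nu_{R+1}=0$. Call $v_t$ *heavy* for $(S',j)$ if $t\le\sigma R$, and *light* otherwise.

Since $u$ was not listed, $|\{v_1,\dots,v_t\}\cap r_u|\le2t/n$ for every $t>\sigma R$. Summing by parts,
$$\sum_{t>\sigma R,\ v_t\in r_u}\nu_t\ \le\ \sum_{t>\sigma R}(\nu_t-\nu_{t+1})\frac{2t}{n}\ \le\ \frac2n|S'|.\tag{3}$$

For each $i\in S\cap W_u$, start with $I=\emptyset$ and scan $j=1,\dots,J$. Add $j$ to $I$ if $a_j(i)$ is light for coordinate $j$ and the current $I$-class of $i$. Stop if $|I|$ reaches $L$. There are at most $2^J$ possible final sets $I$, and we count the indices that lead to each of them.

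Suppose $I=\{j_1<\dots<j_L\}$. Let $U_0:=S$. Let $U_s$ consist of the $i\in U_{s-1}$ such that $a_{j_s}(i)$ lies in $r_u$ and is light for coordinate $j_s$ and the $\{j_1,\dots,j_{s-1}\}$-class of $i$. The set $U_{s-1}$ is a union of such classes. Applying (3) to each of them gives $|U_s|\le(2/n)|U_{s-1}|$. All indices leading to $I$ lie in $U_L$, so there are at most $(2/n)^L|S|$ of them.

Suppose $|I|<L$, and fix the values of $a(i)$ on $I$ in one of at most $R^{L-1}$ ways. This determines every class used during the scan. For $j\notin I$, the value $a_j(i)$ was heavy, so it belongs to a determined set of size $\sigma R$. Thus $a(i)$ lies in a determined box with sides of size at most $\sigma R$. Since $a$ is spread, at most $R^{L-1}\cdot R$ indices lead to $I$. □

**Proof of Theorem 2.** Suppose that $\mathcal A$ is such a learner. Set $J:=\lceil\alpha\rceil+15$ and $\varepsilon:=\rho/4$, and let $n$ tend to infinity through the powers of two. As $J$ is constant, $M$, $T_1,\dots,T_J$ and the running time of $\mathcal A$ are polynomial in $n$. For large $n$, the learner draws at most $4^kn^{\alpha+k(J+1)}\le n^{2kJ}$ examples. We also have
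$$\rho M\ge n^{4kJ-1}\ge nR.\tag{4}$$

*Padding.* Once $n\ge2^J$, each of $n$, $2^J$ and $R$ is at most $m_d$. Every circuit used below for the gate at scale $d$ has size polynomial in these quantities and $m_d$, with a degree that depends only on the cryptographic tools. We pad them all to size $m_d^{c_1}$ for a suitable constant $c_1$. We choose $c_2$ so that building and obfuscating the padded circuit of Experiment 0 takes at most $m_d^{c_2}$ steps. Neither constant depends on $k$, $J$, the noise rates or $\mathcal A$. The class is therefore fixed before the learner.

*Experiment 0.* Draw $K$, and let $B:=B_K$ and $b_i:=\mathbf 1(i\in B)$. For each $i\in[M]$, draw one noisy version $y_i$ of $b_i$. For $d<J$, let $C_d$ compute $\Gamma_d^B$ using $K$. Let $Z^{(d)}$ be the machine that prints $\mathcal O(C_d)$, with coins expanded from a fresh $n$-bit seed. Its description has length $O(n)$.

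Apply Lemma 1 to each $Z^{(d)}$ with parameter $T_d$. This gives a header $\pi$ and instances $x_1,\dots,x_M$, one for each index. Run $\mathcal A$ on pairs $(x_i,y_i)$ with independent uniform indices. Let $h$ be its output and $H:=\{i:h(x_i)=1\}$. The experiment *succeeds* if
$$|H\cap B|\ge\tfrac12\max(|H|,\rho M).\tag{5}$$

With probability $1-o(1)$, the concept $c_{\pi,K}$ belongs to $\mathcal C_k$ and all the $x_i$ are valid. By pseudorandomness and the Chernoff bound, $|B|\ge3\rho M/4$ with probability $1-o(1)$. An index is drawn twice with probability at most $n^{4kJ}/M=o(1)$. So the sample can be coupled, with probability $1-o(1)$, to a true CCCN sample under the uniform distribution on the $x_i$.

Hence $|H\triangle B|\le\rho M/4$ with probability at least $1/2-o(1)$. Together with the bound on $|B|$, this implies (5). Since (5) can be tested in polynomial time given $B$, each indistinguishable change below alters its probability by $o(1)$.

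*Experiment 1.* Produce the keys and tokens with the simulator of Lemma 1. The seeds are now used only to generate the coins of $\mathcal O$, so we replace those coins by uniform ones. The view of $\mathcal A$ is now efficiently generated from $(y_i)_{i\le M}$ and $(\mathcal O(C_d))_{d<J}$.

*Experiment 2.* We change the way the pairs $(b_i,y_i)$ are generated. Let $\mu$ be the law of a pair $(b,y)$ in which $\Pr(b=1)=\rho$ and $y$ is a noisy version of $b$. Since $0<\eta^-<1/2$, both values of $y$ have probability at least $1/n$ for large $n$. Therefore
$$q_y:=\Pr\nolimits_\mu(b=1\mid y)\le n\rho=n^{-J}.$$

Draw a fresh group and a uniform $u\in\mathbb Z_p$, written on $n$ bits. Draw a key $K'$ and a uniform polynomial $\Psi$ of degree less than $R$ over $\mathbb F_{2^{3n}}$. Split $F_{K'}(i)\oplus\Psi(i)$ into three blocks of $n$ bits.

- The first block gives $a(i)\in V^J$.
- The second gives $y_i$, sampled according to the marginal of $\mu$.
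- The third gives a bit $\xi_i$, sampled to equal $1$ with probability $n^Jq_{y_i}$.

Probabilities are rounded to $n$ bits. Set
$$b_i:=\xi_i\cdot\mathbf 1(i\in W_u),\qquad B:=\{i:b_i=1\}\subseteq W_u.$$
The circuit $C_d$ now computes $\Gamma_d^B$ from $u$, $K'$ and $\Psi$. If the three blocks were uniform, the event $i\in W_u$ would have probability $n^{-J}$, independently of $(y_i,\xi_i)$. For every $u$, the law of $(b_i,y_i)$ would then be within $O(2^{-n})$ of $\mu$.

To compare Experiments 1 and 2, consider the hybrid that uses the new rule for $i\le t$ and the old rule for $i>t$, both for the labels and inside the circuits. Hybrids $t-1$ and $t$ differ only at index $t$. In either of them, puncture $K$ and $K'$ at $t$ and hard-wire $b_t$ in all $J-1$ circuits. This preserves the functions they compute, so it is undetectable.

By (a), we may now replace $F_K(t)$ and $F_{K'}(t)$ by uniform strings. These strings affect the experiment only through $(b_t,y_t)$. Given all the other randomness, that pair has law $\mu$ under the old rule, and a law within $O(2^{-n})$ of $\mu$ under the new one. Consecutive hybrids are therefore indistinguishable, and there are polynomially many of them.

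*Experiment 3.* Let $Y:=g^u$. Replace $C_d$ by the following circuit, which contains $Y$, $K'$ and $\Psi$, but not $u$.

> On input $(S,i)$, look in $\mathsf{Decode}(S)$ for an integer $u'<p$ with $g^{u'}=Y$. If there is none, output $\bot$. Otherwise $u'=u$; use it to compute $\Gamma_d^B(S,i)$.

For each $K'$, the polynomial $\Psi$ makes the $a(i)$ uniform and $R$-wise independent. By (2), $a$ is spread with overwhelming probability. Assume that it is.

The new circuit can differ from the old one only if $|S\cap B|\ge\tau_d$ and $u\notin\mathsf{Decode}(S)$. In that case, Lemma 3 with $L=d+1\le J$ and the bound $\tau_d\ge R^{d+2}$ would give
$$\tau_d\le|S\cap W_u|\le2^J\left((2/n)^{d+1}m_d+R^{d+1}\right)\le\left(\frac{4^J}{n}+\frac{2^J}{R}\right)\tau_d.$$
This is false for large $n$. The circuits are thus equivalent and their obfuscations are indistinguishable. Experiment 3 succeeds with probability at least $1/2-o(1)$.

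*Computing the logarithm.* In Experiment 3, the labels do not depend on $u$, and the circuits depend on it only through $Y$. Given a challenge $Y$, we can therefore generate the view of $\mathcal A$, compute $H$ and run $\mathsf{Decode}(H)$, all in polynomial time. If (5) holds, then (4) gives, for large $n$,
$$2^J\left(\frac{2|H|}{n}+R\right)<\frac{|H|}{4}+\frac{\rho M}{4}\le|H\cap B|\le|H\cap W_u|.$$
If moreover $a$ is spread, Lemma 3 with $L=1$ shows that $u\in\mathsf{Decode}(H)$. We find the discrete logarithm of $Y$ with probability at least $1/2-o(1)$, which contradicts Assumption 1. □

The two bounds together give the hierarchy.

**Theorem 3**
*Under Assumption 1, for every integer $k\ge1$ and every $\mathsf N\in\{\mathrm{CN},\mathrm{CCCN},\mathrm{CPCN},\mathrm{AG}\}$,*
$$\mathsf N_k\subsetneq\mathsf N_{c_0k}\subseteq\mathsf N.$$

**Proof.** Theorem 1 gives $\mathcal C_k\in\mathrm{AG}_{c_0k}$. Theorem 2, with $\eta^+=\eta^-$, gives $\mathcal C_k\notin\mathrm{CN}_k$. Remark 1 transfers both statements to the four models. □

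## 5 Scope of the Lower Bound

Very little noise is needed. Theorem 2 allows $\eta^+=0$, so false positives alone suffice. The proof uses the rates only to ensure that both observed labels have probability at least $1/n$, so it also covers the uniform rate $\eta=1/n$. At rate zero, boosting applies to the learner of Theorem 1 and brings the exponent down to one, up to logarithms.

The bound counts labels. The reduction generates all of $x_1,\dots,x_M$ and may hand them to the learner. Neither unlabelled data nor exact knowledge of the distribution therefore helps. The bound also holds for non-uniform learners and for any efficiently evaluable representation of hypotheses.

Some hardness assumption is necessary. If $\mathrm P=\mathrm{NP}$, empirical error can be minimized efficiently over circuits of any given polynomial size. Laird's bound then gives exponent one under CN for every class considered here.

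## 6 Conclusion and Outlook

Without noise, polynomial learnability implies an almost optimal dependence on $1/\varepsilon$. Under Assumption 1, with classification noise it implies no particular polynomial dependence at all. The same holds for agnostic learning.

Three questions remain open. Our bounds place the exponent of $\mathcal C_k$ between $k$ and $c_0k$, and we do not know which real numbers occur as exact exponents. We also do not know whether the exponent of $1/(1-2\eta)$ is unbounded: our decoder detects an excess of rare positives, and does not detect a slight bias among balanced labels. Finally, the classes $\mathcal C_k$ are cryptographic. It would be valuable to find a natural class with a superquadratic exponent. By the theorem of Aslam and Decatur, its learner would have to go beyond statistical queries.
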